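# COMPLETELY MONOTONE TOEPLITZ EQUATIONS WITH AN ARBITRARY CIRCULANT PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one circulant preconditioner, Chan and Strang bounded the conjugate gradient error by a product of Hankel eigenvalues and obtained the rate $r^{q^2}$. This paper proves a matching lower bound for all real symmetric positive definite circulants, clustered or not. The diagonals of the Toeplitz matrix are assumed completely monotone and exponentially decreasing, with a nonrational generating function. In the limit of large even order, and for the worst right side, no sequence of circulants saves a fixed fraction of the steps as the tolerance goes to zero. Exponential decrease cannot be weakened to summability. In a completely monotone example, Strang's circulant leaves an error of at least $q^{-2q}$ after $q$ steps, while another circulant reaches $\exp(-cq^2/\log q)$.

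**Key words.** Toeplitz, circulant, conjugate gradient, Hankel, lower bound

**AMS(MOS) subject classification.** 65F

**1. Introduction.** Strang [1] proposed to precondition a Toeplitz system $Ax=b$ by the circulant that shares its central diagonals. Chan and Strang [2] found the limiting eigenvalues of $C^{-1}A$. They are $1/(1\pm\nu_j)$, where the $\nu_j$ are the eigenvalues of a Hankel operator. Two conjugate gradient steps remove one pair, so after $2j$ steps the error is at most about $(\nu_1\cdots\nu_j)^2$. When $\nu_j$ decreases like $\rho^j$, this is the rate $\rho^{q^2/4}$.

Every other circulant costs the same per step. *Is one of them faster?*

Several circulants are known to be best in some sense. T. Chan's [3] is closest to $A$ in the Frobenius norm, and Strang's is closest in the $l^1$ norm [4]. The constructions in [5], [6] aim at the least rank of $A-C$, up to a small error. Upper bounds on the error have been given for generating functions of finite smoothness [4], [7] and for rational and analytic ones [8], [9]. The negative results for discontinuous functions [10] and for multilevel matrices [11] count the eigenvalues outside a cluster.

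Such a count does not answer our question, because a multiple eigenvalue costs only one step. A circulant has about $n/2$ free parameters. They can be used to create many clusters, and to make the outliers from different sources coincide. Section 9 shows that this can cut the number of steps almost to its square root.

Our main result is that it cannot help when the diagonals of $A$ are completely monotone and decrease exponentially. We know of no earlier lower bound on the error, for an analytic generating function, that covers all circulants.

The proof comes from the splitting into ***even and odd eigenvectors*** used in [2]. For these matrices the boundary pushes the even eigenvalues down and the odd eigenvalues up, whatever the circulant. Delsarte and Genin [12] proved that the even and odd parts of an eigenspace of a symmetric Toeplitz matrix differ in dimension by at most one. (Hankel operators obey a similar rule [13].) We prove a stable form of that rule, in which the roots of the conjugate gradient polynomial take the place of the eigenspaces. An excess of even eigenvalues must then be paid for in steps.

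**2. The lower bounds and the example.** Throughout, $n=2m$ is even and *circulant* means real symmetric positive definite circulant. The entries of $A$ are $a_{|i-j|}$, with

$$a_k=\int t^k\,d\mu(t),\qquad f(\theta)=\int\frac{1-t^2}{Q_t(\theta)}\,d\mu(t),\qquad Q_t(\theta)=1-2t\cos\theta+t^2. \tag{1}$$

Here $\mu$ is a finite positive measure on $[0,1)$. Thus $A$ is a mixture of the Kac–Murdock–Szegö matrices $t^{|i-j|}$. Except in Theorem 3 and §9 we assume:

(H) *The support of $\mu$ is an infinite subset of $[0,r]$, with $r<1$.*

Then $f$ is positive and analytic. A finite support would make it rational.

Let $\sigma$ be the spectrum of $C^{-1}A$, and put

$$E_q(C)=\min_{\deg p\le q,\ p(0)=1}\ \max_{\lambda\in\sigma}|p(\lambda)|.$$

In exact arithmetic this is the largest value, over all right sides, of the relative $A$-norm error after $q$ steps [14].

Let $\nu_1\ge\nu_2\ge\cdots$ be the nonzero eigenvalues of $\bar Hz=\nu\bar Tz$, where $\bar H=(a_{i+j+1})$ and $\bar T=(a_{|i-j|})$ for $i,j\ge0$. They lie in $(0,1)$, since $\bar H$ is semidefinite and $\bar T-\bar H$ is the odd part of the doubly infinite Toeplitz matrix. Define $S_j$ by

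$$e^{-S_j}=(\nu_1\nu_2\cdots\nu_j)^2 .$$

The letter $B$ will denote large constants that depend only on $\mu$. For Strang's circulant the argument of [2, §11] gives

$$\limsup_{n\to\infty}E_q\le B^q e^{-S_{\lfloor q/2\rfloor}}. \tag{2}$$

THEOREM 1. *Assume* (H). *Let $C_n$ be any sequence of circulants and let $\varepsilon>0$. Then for all sufficiently large $q$,*

$$\limsup_{n\to\infty}E_q(C_n)\ \ge\ e^{-S_{\lceil(1+\varepsilon)q/2\rceil}}. \tag{3}$$

*If $q(\delta)$ is the least $q$ with $\limsup_n E_q(C_n)\le\delta$, and $q_S(\delta)$ is the same number for Strang's circulant, then*

$$\liminf_{\delta\to0}\ q(\delta)/q_S(\delta)\ge1 .$$

This holds for each individual matrix of the class. If $\nu_j^{1/j}\to\rho>0$, the best rate over all sequences of circulants is $\rho^{q^2/4+o(q^2)}$, with the same constant $\frac14$ as in [2, Thm. 6].

The circulant might also be tuned to the number of steps. Then we have a weaker bound.

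THEOREM 2. *Assume* (H). *There are $c>0$ and an integer $b$, depending only on $\mu$, such that for every $q\ge1$*

$$\liminf_{n\to\infty}\ \inf_C E_q(C)\ \ge\ c^{q^2}e^{-S_{q+b}} .$$

*Example.* For $a_k=r^k/(1+k)$ the measure is uniform on $[0,r]$, and $S_j$ has the exact order $j^2$ (see §6). As $n\to\infty$, the number of steps for the best circulant has the exact order $\sqrt{\log(1/\delta)}$, even when that circulant depends on $\delta$.

Without exponential decrease the conclusion of Theorem 1 can fail by a wide margin.

THEOREM 3. *There is a sequence* (1) *with $\sum a_k<\infty$ and $f\ge1$, a sequence of circulants $C_n$, and a constant $c>0$, such that for all large $q$*

$$\limsup_{n\to\infty}E_q(C_n)\le e^{-cq^2/\log q},$$

*whereas Strang's circulant has $\liminf_n E_q\ge q^{-2q}$.*

Here Strang's circulant needs at least a constant times $\log(1/\delta)/\log\log(1/\delta)$ steps. The other needs only $O(\sqrt{\log(1/\delta)\log\log(1/\delta)})$.

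**3. The even and odd halves.** Let $F$ be the circulant with eigenvalues $f(\theta_l)$, where $\theta_l=2\pi l/n$. Its $k$th diagonal is $\int(t^{|k|}+t^{n-|k|})(1-t^n)^{-1}d\mu$. If $u=(t^{k+1/2})_{0\le k<n}$ and $J$ reverses the order of the entries, then

$$F-A=\int\frac{u(Ju)^T+(Ju)u^T}{1-t^n}\,d\mu . \tag{4}$$

The quadratic form of the integrand is $2(u^Tx)^2/(1-t^n)$ on even vectors, and its negative on odd vectors.

Put $w_l=n^{-1/2}$ for $0<l<m$, and $w_0=w_m=(2n)^{-1/2}$. Every circulant is diagonal in the orthonormal basis formed by the even vectors $\sqrt2\,w_l\cos(k+\frac12)\theta_l$, $0\le l<m$, and the odd vectors $\sqrt2\,w_l\sin(k+\frac12)\theta_l$, $0<l\le m$. The coefficients of $u$ come from

$$\sum_k u_ke^{i(k+1/2)\theta_l}=\sqrt t\,(1-t^n)\,\frac{(1-t)\cos\frac12\theta_l+i(1+t)\sin\frac12\theta_l}{Q_t(\theta_l)} .$$

From now on, vectors and matrices are indexed by $l=0,\dots,m$. Define

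$$\varphi_l=\frac{w_l}{\sqrt{f(\theta_l)}},\qquad g_t(l)=\frac{\varphi_l}{Q_t(\theta_l)},\qquad d\mu_n=4t(1-t^n)\,d\mu,$$

$$R_+=\operatorname{diag}(\cos\tfrac12\theta_l),\qquad R_-=\operatorname{diag}(\sin\tfrac12\theta_l),$$

$$G_\pm=\int(1\mp t)^2g_tg_t^T\,d\mu_n,\qquad V_\pm=R_\pm G_\pm R_\pm .$$

Write the eigenvalues of $C$ as $f(\theta_l)/h_l$, and let $D=\operatorname{diag}(h_l)$. *Choosing a circulant is the same as choosing a positive diagonal matrix $D$.* By (4), $\sigma$ consists of the eigenvalues of

$$M_+=D^{1/2}(I-V_+)D^{1/2}\quad\text{and}\quad M_-=D^{1/2}(I+V_-)D^{1/2}, \tag{5}$$

apart from one extra eigenvalue in each. The last row of $V_+$ and the first row of $V_-$ are zero, and they contribute $h_m$ and $h_0$.

We collect four facts.

(a) The entries of $G_\pm$ are at most $B/n$. Since $f$ is bounded above and below, $B^{-1}I\le I\mp V_\pm\le BI$. Simultaneous diagonalization gives

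$$(I\mp V_\pm-zD^{-1})^{-1}=\sum_s\frac{x_sx_s^T}{1-z/\lambda_s},\qquad \sum_s x_sx_s^T\le BI, \tag{6}$$

where the $\lambda_s$ are the eigenvalues of $M_\pm$.

(b) *For every $l$ there is a $\lambda\in\sigma$ with $|1-h_l/\lambda|\le Bn^{-1/2}$.* Indeed, column $l$ of $I\mp V_\pm-h_lD^{-1}$ has norm at most $Bn^{-1/2}$. Apply (6) with the extra row and column deleted, in a half that retains the index $l$.

(c) Write $\lambda_s(X)$ for the $s$th largest eigenvalue of $X$. In the bases $(e_k\pm e_{n-1-k})/\sqrt2$, the two halves of (4) converge in norm to $\pm\bar H$. Hence for fixed $s$ and large $n$,

$$\nu_s/B\le\lambda_s(V_\pm)\le B\nu_s,\qquad\text{and}\qquad \nu_s\le Br^{2s}. \tag{7}$$

The last bound follows by deleting $s-1$ rows and columns of $\bar H$ and taking the trace. Strang's circulant is $F+o(1)$, and $F$ corresponds to $D=I$. Placing roots at $1\mp\lambda_s(V_\pm)$ for $s\le q/2$ therefore recovers (2).

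(d) Define the ***excess of even eigenvalues***

$$\Xi(x)=\#\{s:\lambda_s(M_+)<x\}-\#\{s:\lambda_s(M_-)<x\}.$$

Because $M_+\le D\le M_-$, it is nonnegative. Its integral does not depend on $C$:

$$\int_0^\infty\Xi(x)\,\frac{dx}x=\log\frac{\det(I+V_-)}{\det(I-V_+)}\le B. \tag{8}$$

**4. Counting roots by parity.** Fix $q\ge1$, write $E=E_q(C)$, and let $p=\prod(1-z/\zeta_s)$ be an optimal polynomial. We may assume that its roots are positive. Replacing $1/\zeta_s$ by its real part does not increase $|p|$ on $\sigma$, and a factor with $1/\zeta_s\le0$ can be dropped.

LEMMA 1. *There is a constant $B_0\ge1$, depending only on $\mu$, with the following property. Let $0<\Delta\le1$ and $n\ge B_0\Delta^{-4}$. Suppose that on the boundary of a rectangle*

$$|p(z)|>B_0\Delta^{-7}E\qquad\text{and}\qquad|1-z/\lambda|\ge\Delta\quad\text{for all }\lambda\in\sigma\cup\{h_0,\dots,h_m\}.$$

*Then the numbers of eigenvalues of $M_+$ and $M_-$ inside the rectangle differ by at most the number of roots of $p$ inside it.*

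*Proof.* Since $Q_t=(1-t)^2\cos^2\frac12\theta+(1+t)^2\sin^2\frac12\theta$, the two halves are linked by a matrix of rank one:

$$G_+R_+^2+G_-R_-^2=\psi\varphi^T,\qquad\psi=\int g_t\,d\mu_n .$$

The entries of $\psi$ and $\varphi$ are at most $Bn^{-1/2}$. The diagonal matrix $T=I-zD^{-1}$ commutes with $R_\pm$, so

$$\Phi(z):=\frac{\det(M_--z)}{\det(M_+-z)}=\frac{\det(T+G_-R_-^2)}{\det(T-G_+R_+^2)}=1+\varphi^Tx,\qquad x=(T-G_+R_+^2)^{-1}\psi .$$

Let $z$ be on the boundary. We have $R_+x=(T-V_+)^{-1}R_+\psi$, which has norm at most $B/\Delta$ by (6). Then $Tx=\psi+G_+R_+(R_+x)$ gives $|x_l|\le Bn^{-1/2}\Delta^{-2}$. Thus $|\Phi|\le B\Delta^{-2}$. The same argument applies to $1/\Phi$ with the halves exchanged, and so

$$|\Phi(z)|\ge\Delta^2/B .$$

Now split the sum $\varphi^Tx$. The indices with $\cos\frac12\theta_l<\eta$ contribute at most $B(\eta+1/n)\Delta^{-2}$. For the others, write $x_l=(R_+x)_l/\cos\frac12\theta_l$. By (6), their contribution is

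$$\sum_s\frac{\beta_s}{1-z/\lambda_s},\qquad\sum|\beta_s|\le B/\eta ,$$

with $\beta_s$ independent of $z$. Only points of $\sigma$ occur here, because the last entry of $R_+\psi$ is zero. Each $(p(z)-p(\lambda_s))/(1-z/\lambda_s)$ is a polynomial, and $|p(\lambda_s)|\le E$. Hence there is a polynomial $N$ with

$$\Big|\Phi-\frac Np\Big|\le B\Big(\frac{\eta+1/n}{\Delta^2}+\frac{E}{\eta\Delta|p|}\Big).$$

Take $\eta$ to be a small multiple of $\Delta^4$, and then take $B_0$ large. The right side is less than $|\Phi|$. So $\Phi$ has the same winding number as $N/p$, which is at least minus the number of enclosed roots of $p$. The same holds for $1/\Phi$, and the lemma follows.

**5. A determinant inequality.** Multiplying $C$ by a constant rescales the $h_l$, the spectrum and the roots, and leaves $E$ unchanged. So we can work near any part of the spectrum by moving it into $[1,2]$.

Let $U\subset[1,2]$ be a closed interval, possibly a point, and let $0<\gamma\le\frac14$. The ***window*** of $U$ is the set of points within distance $\gamma$ of it. Let $\zeta_1,\dots,\zeta_k$ be the roots of $p$ in the window, and put $P(z)=\prod_{s\le k}(z-\zeta_s)$. Comparing factor by factor,

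$$|p(z)|\ge(\gamma/9)^q|P(z)|\qquad\text{when }\operatorname{dist}(\operatorname{Re}z,U)\le\tfrac34\gamma . \tag{9}$$

If $\Pi$ is the diagonal projection onto a set of indices, define

$$\mathcal D_j(\Pi,y)=\prod_{\pm}\prod_{s\le j}\Big(1+\frac{\lambda_s(\Pi V_\pm\Pi)}y\Big).$$

LEMMA 2. *There is an integer $b>27/\gamma$, depending only on $\mu$ and $\gamma$, with the following property. Let $z=d+iy$, with $d\in U$ and $0<y\le\frac12$, and let $n\ge(bq/y)^4$. Let $\Pi$ select the indices with $|h_l-d|\le y$. If*

$$y^7|P(z)|\ge(bq)^qE, \tag{10}$$

*then for $1\le j\le m$,*

$$\mathcal D_j(\Pi,y)\le200^j\,y^{-b-k}\,|P(z)| . \tag{11}$$

*Proof.* First we bound $\Xi$. Put $\eta=\gamma/(32q)$, and note that $y\le|z-\zeta_s|\le2$. Call a real point $x$ *good* if $|x-d|\le\gamma/2$ and $|x-\zeta_s|\ge\eta|z-\zeta_s|$ for all $s\le k$.

Suppose that $\operatorname{Re}z'$ is within $\eta y/2$ of a good point, or that $|\operatorname{Im}z'|=1$ and $|\operatorname{Re}z'-d|\le\gamma/2$. Then (9) gives $|p(z')|\ge(\gamma\eta/18)^q|P(z)|$. For large $b$, (10) makes this greater than $B_0\Delta^{-7}E$, where $\Delta=\eta y/16$. In particular a good point is at distance at least $\eta y/2$ from $\sigma$, and by (b) at least $\eta y/4$ from every $h_l$.

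Lemma 1 therefore applies to the rectangle with vertical sides through two good points $x<x'$ and horizontal sides at height $\pm1$. It gives

$$|\Xi(x)-\Xi(x')|\le\#\{s:x<\zeta_s<x'\}. \tag{12}$$

The excluded intervals $|x-\zeta_s|<\eta|z-\zeta_s|$ have total length at most $\gamma/8$. By (8) there are good points $x_\pm$ with $\gamma/4\le\pm(x_\pm-d)\le\gamma/2$ and $\Xi(x_\pm)\le B/\gamma$.

Now put $\kappa(x)=|x-d|/|x-z|^2$ and

$$\mathcal I=\int_0^\infty\min(j,\Xi(x))\,\kappa(x)\,dx .$$

The region outside $(x_-,x_+)$ contributes at most $B/\gamma$, by (8). On the $s$th excluded interval $\kappa\le2/|z-\zeta_s|$, so those intervals contribute at most $4\eta kj\le j$. At a good point of $(d,x_+)$, (12) gives $\Xi(x)\le B/\gamma+\#\{s\le k:\zeta_s>x\}$. There is a corresponding bound on $(x_-,d)$. The integral of $\kappa$ between $d$ and a point $\zeta$ is $\log(|z-\zeta|/y)$. Altogether

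$$\mathcal I\le j+\frac B\gamma\log\frac1y+\log\frac{|P(z)|}{y^k}. \tag{13}$$

It remains to compare $\mathcal I$ with $\mathcal D_j$. Fix a sign, and let $j'$ be the number of $s\le j$ with $\lambda_s(\Pi V_\pm\Pi)>y$. Let $X$ contain the $j'$ leading orthonormal eigenvectors of $V_\pm^{1/2}\Pi V_\pm^{1/2}$. Put $Y=V_\pm^{1/2}X$ and $M'=D^{1/2}(I\mp YY^T)D^{1/2}$. Then

$$\Psi_\pm:=\frac{\det(M'-z)}{\det(D-z)}=\det\big(I\mp Y^TD(D-z)^{-1}Y\big).$$

If $X_1,X_2$ are real symmetric and $X_2$ is definite, then $|\det(X_1+iX_2)|\ge|\det X_2|$. The imaginary part of $D(D-z)^{-1}$ is at least $\Pi/(4y)$. Therefore

$$|\Psi_\pm|\ge\prod_{s\le j'}\frac{\lambda_s(\Pi V_\pm\Pi)}{4y}\ge8^{-j}\prod_{s\le j}\Big(1+\frac{\lambda_s(\Pi V_\pm\Pi)}y\Big).$$

On the other hand, $M'$ lies between $D$ and $M_\pm$, and $M'-D$ has rank at most $j$. So the eigenvalue counting functions of $M'$ and $D$ differ by at most $\min(j,\Xi)$. (Their difference is Krein's spectral shift function [15].)

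For the plus sign the eigenvalues move down from those of $D$. As an eigenvalue $x$ moves down, $\log|x-z|$ increases only while $x<d$, and then at the rate $\kappa(x)$. Thus $\log|\Psi_+|$ is at most the part of $\mathcal I$ over $x<d$. In the same way $\log|\Psi_-|$ is at most the part over $x>d$. Hence $\mathcal D_j\le64^je^{\mathcal I}$, and (13) gives (11).

**6. The Hankel part on a set of frequencies.** The circulant decides which frequencies are selected by $\Pi$. We need lower bounds on $\mathcal D_j$ that hold for an arbitrary selection.

LEMMA 3. *Suppose $\Pi$ selects at least a fraction $\alpha$ of the indices, $\alpha m\ge42j$, and $n\ge n_0(j)$. Then*

$$\mathcal D_j(\Pi,y)\ge(\alpha/B)^{6j^2}e^{-S_j}\,y^{-2j}.$$

*Proof.* We have $\Pi V_\pm\Pi=KK^*$, where $K$ acts on $L^2(\mu_n)$ with kernel $(1\mp t)\Pi R_\pm g_t$. The product of the $j$ largest eigenvalues is the squared norm of the $j$th exterior power of $K$. On ordered tuples $l_1<\dots<l_j$ and $t_1<\dots<t_j$, the kernel of that power is a determinant. With $x_s=\cos\theta_{l_s}$, Cauchy's formula gives

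$$\det\Big[\frac1{Q_{t_{s'}}(\theta_{l_s})}\Big]=\frac{\prod_{s<s'}2(x_s-x_{s'})(t_s-t_{s'})(1-t_st_{s'})}{\prod_{s,s'}Q_{t_{s'}}(\theta_{l_s})}.$$

This has constant sign. The factors $Q_t$ and $1-t_st_{s'}$ are bounded above and below. So the kernel is within a factor $B^{j^2}$ of a kernel of rank one and of the same sign, and the norms are comparable in the same way. It follows that $\prod_{s\le j}\lambda_s(\Pi V_\pm\Pi)$ is within a factor $B^{j^2}$ of $Z\cdot Y_\pm(\Pi)$, where

$$Z=\int\prod_{s<s'}(t_s-t_{s'})^2\,d\mu_n^{\,j},\qquad Y_\pm(\Pi)=n^{-j}\sum\ \prod_sR_\pm(l_s)^2\prod_{s<s'}(x_s-x_{s'})^2 .$$

The integral is over ordered tuples, and the sum is over ordered tuples of selected indices. Clearly $Y_\pm(I)\le2^{j^2}$.

For a lower bound, discard the frequencies within $\pi\alpha/4$ of $0$ or $\pi$. Divide the remaining selected indices into $2j$ consecutive blocks, each with at least $\alpha m/(7j)$ members, and take $l_s$ from block $2s$. Then

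$$R_\pm(l_s)\ge\alpha/4\qquad\text{and}\qquad|x_s-x_{s'}|\ge\alpha^2|s-s'|/(5j).$$

Since $\prod_{s\ne s'}(|s-s'|/j)\ge(2e)^{-j^2}$, we obtain $Y_\pm(\Pi)\ge(\alpha/B)^{3j^2}$. The factor $Z$ cancels when $\Pi$ is compared with $I$, and (7) completes the proof.

For the uniform measure on $[0,r]$, the same choice of separated blocks in $[r/2,r]$ gives $Z\ge B^{-j^2}$. Together with (7), this shows that $S_j$ has the exact order $j^2$, as stated in §2.

Lemma 3 loses a factor $B^{j^2}$. The next bound avoids that loss by giving $\Pi$ only its share of the exponent $2j$. Let $X_\pm$ contain the $j$ leading orthonormal eigenvectors of $V_\pm$, and define

$$\omega(\Pi)=\sum_\pm\operatorname{tr}(X_\pm^T\Pi X_\pm).$$

This share is additive in $\Pi$, and $\omega(I)=2j$.

LEMMA 4. *For $n\ge n_0(j)$,*

$$\mathcal D_j(\Pi,y)\ge B^{-j}e^{-S_j}\,y^{-\omega(\Pi)}. \tag{14}$$

*If $\nu_j\ge e^{-Lj}$ with $L\ge1$, and $\Pi$ selects at most a fraction $\alpha$ of the indices, then for $n\ge n_0(j,L)$,*

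$$\omega(\Pi)\le BL\alpha j+1. \tag{15}$$

*Proof.* We omit the sign. Let $\Sigma=X^TVX$, so that $V\ge X\Sigma X^T$ and $\Sigma\le BI$. Then

$$\prod_{s\le j}\Big(1+\frac{\lambda_s(\Pi V\Pi)}y\Big)\ge\det\Sigma\,\det\Big(\Sigma^{-1}+\frac{X^T\Pi X}y\Big)\ge B^{-j}\det\Sigma\,\det\Big(I+\frac{X^T\Pi X}y\Big).$$

Each eigenvalue $x$ of $X^T\Pi X$ lies in $[0,1]$, so $1+x/y\ge y^{-x}$ by convexity. With (7) this proves (14).

For $N\le m$, let $W$ be the orthogonal projection onto the span of the vectors $(\varphi_l\cos(k+\frac12)\theta_l)_l$, $0\le k<N$. In the odd half use sines. With $2w_l$ in place of $\varphi_l$ these vectors are orthonormal, so the diagonal entries of $W$ are at most $BN/n$. Truncating $u$ after $N$ entries shows that $\operatorname{tr}((I-W)V(I-W))\le Br^{2N}$. Since $XX^T\le V/\lambda_j(V)$, the Frobenius norms satisfy

$$\|\Pi X\|^2\le2\|\Pi W\|^2+2\|(I-W)X\|^2\le B\alpha N+Br^{2N}e^{Lj}.$$

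Taking $N$ to be a sufficiently large multiple of $Lj$ gives (15).

**7. The bound for a single circulant.** Inside a window the $h_l$ may cluster on many scales at once. We look for a point that has no more than its share of the roots on any scale.

LEMMA 5. *Suppose $U$ contains at least a fraction $\alpha>0$ of the $h_l$, and its window contains $k$ roots. Let $j\ge k+b$. If $n$ exceeds a bound that depends only on $\mu,\gamma,q,j,\alpha$, then*

$$E\ge(bq)^{-q}(\alpha/B)^{6j^2}e^{-S_j}.$$

*Proof.* Let $\alpha(y)$ be the fraction of the $h_l$ in $[d-y,d+y]$, and let $k(y)$ be the number of $\zeta_1,\dots,\zeta_k$ there. Some $d=h_l\in U$ satisfies

$$k(y)\le3k\,\alpha(y)/\alpha\qquad\text{for all }y>0. \tag{16}$$

Otherwise the $h_l$ in $U$ are covered by intervals that violate (16). A minimal subcover contains no point three times, and summing over it gives $2k>3k$.

Fix this $d$, write $y=e^{-\tau}$, and put

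$$\tau_0=S_j/j+6j\log(B/\alpha),\qquad\tau_1=\tau_0+6j\log4j .$$

We claim that if (10) holds at some $\tau\in[\log2,\tau_1]$, then

$$k(y)\le3k\,e^{-(\tau-\tau_0)/(6j)}. \tag{17}$$

We may assume $k(y)\ge1$. Then $\alpha(y)\ge\alpha/(3k)$, so Lemma 3 applies for large $n$. Combine it with (11), using $|P|\le2^j$ and $b+k\le j$:

$$j\tau\le S_j+6j^2\log(B/\alpha(y)).$$

This says that $\alpha(y)\le\alpha e^{-(\tau-\tau_0)/(6j)}$, and (16) gives (17).

It follows that (10) *fails at $\tau_1$.* Otherwise (17) shows that no $\zeta_s$ is within $y_1=e^{-\tau_1}$ of $d$. By (b), some $\lambda\in\sigma$ is within $\frac12\min(y_1,\gamma)$ of $d$. Then (9) gives $E\ge|p(\lambda)|\ge(\gamma/27)^q|P(d+iy_1)|$, which contradicts (10).

If (10) already fails at $y=\frac12$, then $E\ge(bq)^{-q}2^{-k-7}$ and we are done. If not, it is an equality at some $\tau_*<\tau_1$. It holds for all smaller $\tau$, because its left side increases with $y$. By (17),

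$$-\log|P(d+ie^{-\tau_*})|\le\int_0^{\tau_*}k(e^{-\tau})\,d\tau\le k\tau_0+18kj .$$

The equality in (10) now gives

$$\log(1/E)\le q\log bq+7\tau_1+k\tau_0+18kj\le q\log bq+j\tau_0+Bj^2,$$

which is the assertion.

*Proof of Theorem* 2. Take $\gamma=\frac14$, and consider the intervals $2^s[1,2]$ with windows $2^s[\frac34,\frac94]$, for all integers $s$. A root lies in at most two windows. So some interval contains a fraction $\alpha>0$ of the $h_l$ and has $k\le2q\alpha$ roots in its window.

If $k=0$, then (9) and (b) give $E\ge36^{-q}$. Otherwise apply Lemma 5 with the fraction $k/(2q)$ and $j=k+b$. Since $(k+b)^2\log(2Bq/k)=O(q^2)$ for $1\le k\le q$, the theorem follows.

**8. The sharp bound for a sequence of circulants.** We now prove Theorem 1. Let $0<\varepsilon<1$, and put

$$j=\lceil(1+\tfrac12\varepsilon)q/2\rceil,\qquad j^*=\lceil(1+\varepsilon)q/2\rceil .$$

By (7) there is a $c>0$ with $S_{j^*}-S_j\ge cq^2$ for large $q$. This margin will absorb every factor $e^{O(q\log q)}$.

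If $\limsup_nE_q>\frac12$ for every $q$, then (3) is immediate. Otherwise $E_{q_1}\le\frac23$ for some $q_1$ and all large $n$. Each $\lambda\in\sigma$ then satisfies $|1-\lambda/\zeta|\le(\frac23)^{1/q_1}$ for one of at most $q_1$ roots $\zeta$. By (b), the numbers $\log h_l$ lie in $q_1$ intervals of bounded length.

Pass to a subsequence along which the distances between these intervals converge in $[0,\infty]$. Group together the intervals that stay a bounded distance apart, and center each group on its own copy of the line. Along a further subsequence, the distribution of the $\log h_l$ converges weakly to a probability measure on these finitely many lines. The subsequence does not depend on $q$. Below, $q$ is large and fixed, and $n\to\infty$ along the subsequence.

*Case* 1. *The limit has a continuous part.* That part gives mass greater than some $2\beta>0$ to an interval of length $\log2$. For any $N\ge2$, this interval contains $N$ disjoint closed intervals whose interiors have mass greater than $\beta/N$. For small $\gamma$ their windows are disjoint, so one window has at most $q/N$ roots. Lemma 5 with $j'=\lfloor q/N\rfloor+b\le j$ gives

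$$E\ge(bq)^{-q}\big(\beta/(BN)\big)^{6j'^2}e^{-S_j}.$$

Fix $N$ so that $6N^{-2}\log(BN/\beta)<c/2$. Then (3) holds for large $q$.

*Case* 2. *The limit is a sum of atoms.* Each atom gives a center $d$, depending on $n$, and a set of indices on which $h_l/d\to1$ uniformly. The fraction of indices in this set tends to the mass of the atom. After rescaling, take $U=\{d\}=\{1\}$. For any fixed $y_1>0$ and large $n$, the projection $\Pi$ of Lemma 2 includes this set whenever $y\ge y_1$.

Suppose we find an atom, with $k$ roots in its window, for which

$$\mathcal D_j(\Pi,y)\ge\Omega\,y^{-(k+b+8)} \tag{18}$$

whenever $y\le\frac12$ and $\Pi$ includes its set of indices. Here $\Omega>0$ must be independent of $n$. By Lemma 2, (10) then implies

$$2^q\ge|P(d+iy)|\ge200^{-j}\Omega\,y^{-8}.$$

So (10) fails at some $y_1$ that is independent of $n$. Either it also fails at $y=\frac12$, or it is an equality at some point of $(y_1,\frac12]$. In both cases

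$$E\ge(bq)^{-q}\min(2^{-q-7},\,200^{-j}\Omega). \tag{19}$$

To find the atom, let $2\alpha$ be the largest mass. Choose $L\ge1$ with $\frac12\varepsilon L\ge6\log(B/\alpha)+1$, where $B$ is the constant of Lemma 3. Next choose $N$ atoms, including the largest, that leave out a mass less than $\varepsilon/(4BL)$, where $B$ is the constant in (15). Finally choose $\gamma$ so that their windows are disjoint. These choices fix $b$, and none depends on $q$.

If $\nu_j<e^{-Lj}$, use the largest atom. For large $q$ we have $2j\ge k+b+8$, so Lemma 3 gives (18) with $\Omega=(\alpha/B)^{6j^2}e^{-S_j}$. Also

$$S_{j^*}-S_j\ge2(j^*-j)Lj\ge\tfrac12\varepsilon Lj^2 .$$

Hence $\Omega\ge e^{j^2}e^{-S_{j^*}}$, and (19) gives (3).

If $\nu_j\ge e^{-Lj}$, apply (15) to the indices that were left out. The shares $\omega$ of the $N$ atoms add up to at least

$$2j-\tfrac14\varepsilon j-1\ \ge\ (1+\tfrac14\varepsilon)q-1\ \ge\ q+N(b+8).$$

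Their windows contain at most $q$ roots in all, so one atom has $\omega\ge k+b+8$. Then (14) gives (18) with $\Omega=B^{-j}e^{-S_j}$, and again (19) gives (3).

It remains to compare step counts. We may suppose that $q=q(\delta)$ is finite. By (3), it tends to infinity as $\delta\to0$, and $e^{-S_{j^*}}\le\delta$. By (2) and (7), Strang's circulant reaches this error within $2j^*+2\lceil\varepsilon q\rceil$ steps. Thus $q_S(\delta)\le(1+3\varepsilon)q(\delta)+4$ for small $\delta$, and Theorem 1 is proved.

**9. A faster circulant.** We turn to Theorem 3. If $\mu$ has atoms that approach $t=1$ very quickly, they act on nearly disjoint ranges of frequency. Each produces its own pair of outliers. We will *expand every outlier in base* 4, and use the circulant to replace it by one eigenvalue for each digit. All the atoms then share the same few eigenvalues.

*The matrix.* Fix a large integer $g_0$. For each $g\ge g_0$ take $3^g$ equally spaced numbers from $5\cdot4^{-g}$ to $7\cdot4^{-g}$, and call them group $g$. List all these numbers as $c_1>c_2>\cdots$, and put

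$$\mu=\delta_0+\sum_sc_s\frac{1-t_s^2}{t_s}\,\delta_{t_s},\qquad x_s(\theta)=\frac{1+t_s}{1-t_s}\tan\frac\theta2,\qquad\rho_s=\exp(e^{s+g_0}).$$

Let $t_s\ge\frac12$ increase to 1 so quickly that the zones $Z_s=\{\theta:1/\rho_s<x_s<\rho_s\}$ are disjoint. Then $1\le f\le f(0)\le1+5\sum c_s$. The $a_k$ are summable, and $f$ is as close to 1 as we wish when $g_0$ is large.

Formula (5) remains valid, with $V_\pm=\sum_sv_{s\pm}v_{s\pm}^T$. From (4), $\|v_{s\pm}\|^2\le4c_s$ for all $n$. As $n\to\infty$, the masses $v_{s\pm}(l)^2$ at the points $\theta_l$ converge as Riemann sums to the measures

$$d\omega_{s+}=\frac{4c_s}{\pi f}\,\frac{dx}{(1+x^2)^2},\qquad d\omega_{s-}=x^2\,d\omega_{s+},\qquad x=x_s(\theta).$$

Their mass outside $Z_s$ is $O(c_s/\rho_s)$. Their masses $m_{s\pm}$ inside $Z_s$ satisfy $m_{s\pm}\approx c_s$. Here $\approx$ means that the ratio tends to 1, uniformly, as $g_0\to\infty$.

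*The circulant.* Put $d_k=\exp(2^{-k})$ and

$$\Lambda=\{1\}\cup\{d_k\exp(a4^{-k}):k\ge g_0,\ a=0,\pm1,\dots,\pm6\}.$$

Fix $s$ in group $g$. The numbers $|\log(1\mp m_{s\pm})|$ lie in $4^{-g}[4,8]$, so they have expansions $\sum_{k\ge g}a_k^\pm4^{-k}$ with digits $a_k^\pm\in\{3,4,5,6\}$. Let $\lambda_k^\pm=d_k\exp(\mp a_k^\pm4^{-k})$, which belongs to $\Lambda$. Partial fractions give

$$\prod_{k\ge g}\frac{\lambda_k^\pm-z}{d_k-z}=1\mp\sum_{k\ge g}\frac{\beta_k^\pm d_k}{d_k-z},\qquad\beta_k^\pm=\Big|1-\frac{\lambda_k^\pm}{d_k}\Big|\prod_{k'\ne k}\frac{\lambda_{k'}^\pm-d_k}{d_{k'}-d_k}. \tag{20}$$

The factors in the last product are $1+O(2^{-k'})$. This justifies the passage from finite to infinite products, and it shows that $\beta_k^\pm\approx a_k^\pm4^{-k}$. Thus $\frac13\le\beta_k^-/\beta_k^+\le3$. Setting $z=0$ gives $\sum_k\beta_k^\pm=m_{s\pm}$.

Cut $Z_s$ at $x=1$ into two parts $Z'$ and $Z''$. The ratios of the $\omega_{s-}$ mass to the $\omega_{s+}$ mass on these parts are approximately $(\pi-2)/(\pi+2)<\frac14$ and its reciprocal. So there are $\alpha_k',\alpha_k''\ge0$ with

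$$\beta_k^\pm=\alpha_k'\,\omega_{s\pm}(Z')+\alpha_k''\,\omega_{s\pm}(Z'')\qquad\text{for both signs.}$$

Summing over $k$ shows that $\sum\alpha_k'=\sum\alpha_k''=1$.

Divide $[0,1)$ into intervals of lengths $\alpha_k'$. For $\theta_l\in Z'$, set $h_l=d_k$ when the fractional part of $l\sqrt2$ lies in the $k$th interval. Treat $Z''$ in the same way, do this for every $s$, and set $h_l=1$ outside the zones. This defines $C_n$. For large $g_0$ the whole spectrum lies in $[\frac34,\frac54]$.

By equidistribution, the sum of $v_{s\pm}(l)^2$ over the indices in $Z_s$ with $h_l=d_k$ tends to $\beta_k^\pm$. Let $v$ be $v_{s\pm}$ cut off outside $Z_s$. Then

$$\frac{\det\big(D^{1/2}(I\mp vv^T)D^{1/2}-z\big)}{\det(D-z)}=1\mp v^TD(D-z)^{-1}v$$

converges to (20), locally uniformly off $\Lambda$. The limit has no zeros there. So *the eigenvalues produced by each zone approach the same set $\Lambda$.*

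*The upper bound.* Let $q$ be large, and put $L=\lceil3\log q\rceil$ and $\eta=e^{-q^3/3}$. Remove the terms $s\le L$ from $V_\pm$. Cutting the other vectors off outside their zones changes the matrices by $O(\rho_L^{-1/2})+o(1)$ in norm. (The bound $\|v_{s\pm}\|^2\le4c_s$ controls the infinite tail uniformly in $n$.) After the cutoff the zones do not interact. So without the first $L$ terms, the spectrum is within $\eta$ of $\Lambda$ for large $n$.

Let $N=\lfloor q/(100L)\rfloor$. At most $13N$ points of $\Lambda$ lie outside $[1,1+2^{-N}]$. Consider the $\eta$-neighborhoods of these points and of this interval. Restoring the first $L$ terms puts at most $L$ eigenvalues from each half into each gap between the neighborhoods, including the two unbounded gaps.

Place a root at each such eigenvalue and at each of those points of $\Lambda$. This uses at most $2L(13N+2)+13N\le q/2$ roots. Place the other roots at 1. Every factor has modulus at most 1 on the spectrum, and therefore

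$$E_q(C_n)\le\max\big(\eta,\ 2^{(1-N)q/2}\big)\le e^{-cq^2/\log q}.$$

*Strang's circulant.* It is $F+o(1)$, so its odd eigenvalues are within $o(1)$ of those of $I+V_-$. Since $f$ decreases in $\theta$, the average of $1/f$ over $Z_s$ decreases with $s$. Hence consecutive numbers $m_{s-}$ in group $g$ differ by at least $12^{-g}$, when $g$ is large.

Take the least $g$ with $3^g\ge(L+1)(q+1)$. For large $q$, its indices exceed $L$ and $12^g\le q^{2.3}$. Form $q+1$ consecutive batches of $L+1$ numbers $m_{s-}$ from this group. Without the first $L$ terms, $V_-$ has an eigenvalue within $\eta$ of each of these numbers. With those terms restored, it still has an eigenvalue within $\eta$ of the range of each batch.

So $\sigma$ contains points $\lambda_0,\dots,\lambda_q\le2$ with $|\lambda_s-\lambda_{s'}|\ge\frac12|s-s'|\,12^{-g}$. Lagrange interpolation at these points gives

$$1=p(0)\le E_q\,\frac{(8\cdot12^g)^q}{q!}.$$

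Thus $E_q\ge q^{-2q}$ for large $q$, and Theorem 3 is proved.

**10. Remaining cases.** The test matrices $a_k=(1+k)^{-p}$ of [2, §13] are completely monotone, but their measures reach $t=1$. Theorem 1 does not apply to them, and they lack the separated scales used in §9. We do not know their fastest circulant. Nor do we know whether the sharp constant of Theorem 1 survives when the circulant is tuned to $q$, or when $\mu$ changes sign.
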